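# A short complexity proof for an interior point constraint generation method for semi-infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the bound $O(m^2p^2\delta^{-2}e^{3\sqrt m/\varepsilon})$ of Oskoorouchi, Ghaffari and Terlaky on the number of constraints generated by their algorithm for semi-infinite linear programming. As in their work, the data are normalized, the feasible region lies in $[0,1]^m$ and contains a ball of radius $\delta$, and at most $p\le m$ constraints are added at a time. For the algorithm as stated, the update of the barrier parameter alone brings the duality gap below $\varepsilon$ after only $O(m+p^2\log^2(2+p^2/\varepsilon))$ constraints.

An example shows that the final point can be infeasible. We therefore also analyze the algorithm when it continues until the iterate is feasible, with the barrier parameter held fixed whenever the gap is already below $\varepsilon$. For $0<\varepsilon\le1$, this version returns a feasible $\varepsilon$-optimal point within the original bound.

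**Keywords:** Semi-infinite programming, constraint generation, logarithmic barrier, complexity.

## 1 Introduction

In this paper we simplify the complexity analysis of the constraint generation algorithm of Oskoorouchi, Ghaffari and Terlaky [10]. The algorithm addresses the semi-infinite linear program

$$v^*=\max\{b^Ty:\ a_\omega^Ty\le c_\omega,\ \omega\in\Omega\},\qquad y\in\mathbb R^m, \tag{1}$$

whose feasible region we denote by $\mathcal F_\Omega$. It works with finite relaxations

$$\max\{b^Ty:\ A^Ty\le c\},\qquad A\in\mathbb R^{m\times n}. \tag{2}$$

Each iteration starts near the central path of (2), appends violated constraints of (1), reduces the barrier parameter $\mu$, and recenters. The run ends when the bound $(n+\sqrt n)\mu$ on the duality gap falls below $\varepsilon$.

Suppose that the data are normalized, that $\mathcal F_\Omega\subseteq[0,1]^m$ contains a ball of radius $\delta$, and that each iteration adds between $1$ and $p\le m$ constraints. The main result of [10], Theorem 16, asserts that the algorithm stops with an $\varepsilon$-solution after adding

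$$O\!\left(\frac{m^2p^2}{\delta^2}\,e^{3\sqrt m/\varepsilon}\right) \tag{3}$$

constraints. We refer throughout to the report [10], and have not compared it with the journal version [11].

The algorithm descends from the barrier cutting plane methods of den Hertog et al. [5] and Luo et al. [7]. Its analysis follows Goffin et al. [2], who track the optimal value of the barrier and bound its changes with a matrix construction of Nesterov [8]. Boyd et al. [1] give a compact account of the basic case of this argument. Ye [12] and Goffin and Vial [3] extend it to multiple cuts. The proof in [10] constructs a direction that restores feasibility, estimates the primal barrier along it, transfers the estimate to the dual barrier, and invokes inequalities from [3] and [12]. Its final inequality still contains a logarithmic factor that is absent from (3).

The term "$\varepsilon$-solution" has two readings in [10]. The proof of Theorem 16 identifies it with passing the gap test, whereas Lemma 6 there also requires feasibility. We treat both, under the assumptions above.

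1. *The algorithm as stated.* For every $\varepsilon>0$, the gap test is passed after $O(m+p^2\log^2(2+p^2/\varepsilon))$ constraints, which implies (3). The output satisfies $b^Ty>v^*-\varepsilon$ (Theorem 3). The proof takes a few lines and uses no potential function.

2. *Feasible output.* The algorithm as stated can stop at an infeasible point (Example 1), so under this reading it must be changed. We add feasibility to the stopping test and hold $\mu$ fixed while the gap bound is below $\varepsilon$. For $0<\varepsilon\le1$, the algorithm then returns a feasible $\varepsilon$-optimal point within the bound (3), with no logarithmic factor. For $\varepsilon>1$ our bound has an extra factor $\varepsilon^2$ (Theorem 6).

For the second result we keep the potential and determinant scheme of [2, 8, 12]; the determinant step is also familiar from online learning [4]. The simplification is to bound the new barrier directly at an arbitrary point, after shifting the objective so that reducing $\mu$ can only help. A single estimate then covers approximate centers, multiple cuts of any depth, and the update of $\mu$. No restoration direction, primal barrier, or outside lemma is needed. A second use of the same estimate removes the logarithm. We have not found this last step, or the argument for Theorem 3, in earlier work.

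Section 2 proves two inequalities for approximate centers, and Section 3 states the algorithm. Sections 4 and 5 establish the two results. All constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

Norms are Euclidean, and $\mathbf 1$ is the vector of ones. The slacks of (2) are $s_j(y)=c_j-a_j^Ty$. For $\mu>0$ and $s(y)>0$, the negative of the dual barrier function is

$$\varphi(y)=\frac{b^Ty}{\mu}+\sum_{j=1}^n\log s_j(y).$$

As in [10], a point $\bar y$ is a *$\theta$-approximate $\mu$-center* if $s(\bar y)>0$ and there is an $x$ with

$$Ax=b,\qquad \|w-\mathbf 1\|\le\theta,\qquad\text{where } w_j=x_js_j(\bar y)/\mu .$$

The following inequalities are standard. The second is a form of the basic self-concordance estimate [9].

**Lemma 1** *Let $\bar y$ be a $\frac38$-approximate $\mu$-center. For $y\in\mathbb R^m$ put*

$$t_j=\frac{s_j(y)}{s_j(\bar y)}-1=-\frac{a_j^T(y-\bar y)}{s_j(\bar y)},\qquad r=\|t\|.$$

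1. *If $s(y)\ge0$, then $b^Ty\le b^T\bar y+(n+\sqrt n)\mu$.*
2. *If $s(y)>0$, then $\varphi(y)\le\varphi(\bar y)+\frac12-\frac r8$.*

**Proof.** From $Ax=b$ we get $b^T(y-\bar y)=-\mu\,w^Tt$. Part 1 follows because $w>0$, $t\ge-\mathbf 1$ and $w^T\mathbf 1\le n+\sqrt n$.

In part 2 we have $-1<t_j\le r$, so

$$t_j-\log(1+t_j)=\int_0^{t_j}\frac{u\,du}{1+u}\ge\frac{t_j^2}{2(1+r)}.$$

Using $r^2/(1+r)\ge r-1$, we obtain

$$\varphi(y)-\varphi(\bar y)=(\mathbf 1-w)^Tt-\sum_j\big(t_j-\log(1+t_j)\big)\le\frac{3r}8-\frac{r-1}2=\frac12-\frac r8. \qquad\blacksquare$$

## 3 Constraint generation algorithm

Two of the assumptions of [10] are in force throughout.

**Assumption 1** *$\mathcal F_\Omega$ contains an $m$-dimensional ball of radius $\delta>0$.*

**Assumption 2** *$\mathcal F_\Omega\subseteq[0,1]^m$, and $b$ and all $a_\omega$ have unit length.*

Let $P_k$ be the feasible region of the $k$th relaxation and $n_k$ its number of constraints. Constraints are numbered in order of insertion. Write

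$$g_k=(n_k+\sqrt{n_k})\,\mu_k .$$

**Algorithm 1** *Given $\varepsilon>0$ and $1\le p\le m$, start from $P_0=[0,1]^m$, $n_0=2m$, $\mu_0=1$, $y^0=\frac12\mathbf 1$ and $k=0$.*

**While** the stopping rule is not satisfied **do**

**Step 1.** *If $y^k\notin\mathcal F_\Omega$, append between $1$ and $p$ constraints of (1) that $y^k$ violates. Otherwise append none. This defines $P_{k+1}$ and $n_{k+1}$.*

**Step 2.** *If $g_k\ge\varepsilon$, set $\mu_{k+1}=\big(1-\frac1{9\sqrt{n_{k+1}}}\big)\mu_k$. Otherwise set $\mu_{k+1}=\mu_k$.*

**Step 3.** *Compute a $\frac14$-approximate $\mu_{k+1}$-center $y^{k+1}$ of the new relaxation, and increase $k$ by one.*

**End**

We consider two stopping rules.

- **Rule G.** Stop when $g_k<\varepsilon$.
- **Rule F.** Stop when $g_k<\varepsilon$ and $y^k\in\mathcal F_\Omega$.

Under Rule G the second case of Step 2 never occurs, and we have the algorithm of [10]. The treatment of a feasible iterate in Step 1 is taken from Section 6 there. Under Rule F the run is the same until Rule G is met, and it continues only if the iterate is then infeasible.

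Our results hold for any choice of constraints in Step 1 and any method of centering in Step 3. The number of Newton steps needed for centering is a separate result of [10], which we do not use.

Every iterate is a $\frac38$-approximate center, so Lemma 1 applies to it. For $y^0$, give the constraints $y_i\le1$ and $-y_i\le0$ the multipliers $2+b_i/2$ and $2-b_i/2$. Then $Ax=b$ and $\|w-\mathbf 1\|=\sqrt2/4<\frac38$.

**Lemma 2** *If $g_k<\varepsilon$, then $b^Ty^k>v^*-\varepsilon$.*

**Proof.** Since $\mathcal F_\Omega\subseteq P_k$, part 1 of Lemma 1 applies to a maximizer of (1). ■

## 4 Complexity of reducing the duality gap

In this section we analyze the algorithm exactly as it is stated in [10].

**Theorem 3** *Under Assumptions 1 and 2, for every $\varepsilon>0$, Algorithm 1 with Rule G stops after adding*

$$O\big(m+p^2\log^2(2+p^2/\varepsilon)\big)$$

*constraints. In particular, the bound (3) holds. The output $y$ satisfies $b^Ty>v^*-\varepsilon$, so it is an $\varepsilon$-maximizer of (1) whenever it is feasible.*

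**Proof.** Suppose that $g_0,\dots,g_k\ge\varepsilon$, and write $n=n_k$. Each of the first $k$ iterations multiplied $\mu$ by at most $\exp(-1/(9\sqrt n))$. Hence $\varepsilon\le g_k\le2n\exp(-k/(9\sqrt n))$, that is,

$$k\le9\sqrt n\,\log(2n/\varepsilon). \tag{4}$$

Insert this in $n\le2m+pk$, divide by $\sqrt n\ge\sqrt{2m}$, and use $\log u\le u$ with $u=\sqrt n/(36p)$:

$$\sqrt n\le\sqrt{2m}+9p\log\frac{2n}\varepsilon\le\sqrt{2m}+\frac{\sqrt n}2+9p\log\frac{2592p^2}\varepsilon .$$

Thus $n=O(m+p^2\log^2(2+p^2/\varepsilon))$. By (4), $k$ is bounded too, so the algorithm stops. Its last iteration adds at most $p$ further constraints.

The bound (3) follows from $\delta\le1$ and $\log(2+p^2/\varepsilon)\le2m+1/\varepsilon\le2me^{1/\varepsilon}$. The last assertion is Lemma 2. ■

The feasibility proviso in Theorem 3 cannot be removed.

**Example 1** *Fix $\varepsilon>0$. Let the constraints of (1) be $0\le y_i\le\frac14$ for $i=1,\dots,m$, and let $b=\mathbf 1/\sqrt m$ and $p=1$. For all sufficiently large $m$, every run with Rule G adds one constraint per iteration and stops at a point that violates a constraint by more than $\frac1{16}$.*

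To see this, let $k\le m-1$. Some coordinate $i$ then occurs only in the two initial constraints $y_i\le1$ and $-y_i\le0$. Their multipliers satisfy $x^+-x^-=b_i>0$. Since all $w_j$ lie in $[\frac58,\frac{11}8]$,

$$\frac{11\mu_k}{8(1-y_i^k)}\ge x^+>x^-\ge\frac{5\mu_k}{8y_i^k},$$

so $y_i^k>\frac5{16}$. If the run stopped at none of $y^0,\dots,y^{m-1}$, then (4) would give $m-1\le9\sqrt{3m}\log(6m/\varepsilon)$. This is false for large $m$.

## 5 Complexity analysis and convergence to a feasible point

In this section Algorithm 1 runs with Rule F. Put

$$E=\sqrt m/\varepsilon,\qquad \kappa=1+\tfrac54E.$$

Step 2 reduces $\mu$ only when the gap bound is at least $\varepsilon$, and then multiplies it by at least $\frac89$. Hence either $\mu_k=1$ or $g_k\ge\frac89\varepsilon$. For $n_k\ge100$ we have $g_k\le1.1\,n_k\mu_k$, so in both cases

$$\sqrt m/\mu_k\le\kappa n_k . \tag{5}$$

The next lemma says that adding many constraints makes the relaxation thin.

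**Lemma 4** *Let $l<k$, $n=n_k\ge100$ and $L=n_k-n_l\ge1$. Suppose that, in some affine coordinate system, $P_l$ has diameter at most $1$ and $P_k$ contains a ball of radius $\rho$. Then*

$$\big(\rho e^{-\kappa}\big)^{2n/L}\le\frac{128\,mp^2\log n}{L}.$$

**Proof.** Let $f$ be the objective function minus its maximum over $P_0$, so that $-\sqrt m\le f\le0$ on $P_0$. Pass to the given coordinates and rescale each constraint so that $\|a_j\|=1$. The values of $f$ and the ratios of slacks are unchanged, so Lemma 1 remains valid.

Let $z$ be the center of the ball, so that $s_j(z)\ge\rho$ for $j\le n$. For $l\le i\le k$ define

$$\Phi_i(y)=\frac{f(y)}{\mu_i}+\sum_{j\le n_i}\log\frac{s_j(y)}{s_j(z)},\qquad V_i=\sup_{\operatorname{int}P_i}\Phi_i,\qquad B_i=pI+\sum_{n_l<j\le n_i}a_ja_j^T .$$

Up to an additive constant, $\Phi_i$ is the function $\varphi$ of the $i$th relaxation. Every $y\in P_l$ has $\|y-z\|\le1-\rho$, and so $s_j(y)/s_j(z)\le1/\rho$. Together with (5), this gives

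$$V_l\le n_l\log(1/\rho),\qquad V_k\ge\Phi_k(z)\ge-\kappa n. \tag{6}$$

For $l\le i<k$ let $J_i=\{n_i+1,\dots,n_{i+1}\}$, and put $\sigma_j=(a_j^TB_i^{-1}a_j)^{1/2}$ for $j\in J_i$. We claim that

$$V_{i+1}\le V_i+\sum_{j\in J_i}\log(8p\sigma_j/\rho). \tag{7}$$

Let $y\in\operatorname{int}P_{i+1}$. Since $f\le0$ and $\mu_{i+1}\le\mu_i$,

$$\Phi_{i+1}(y)\le\Phi_i(y)+\sum_{j\in J_i}\log(s_j(y)/\rho). \tag{8}$$

This proves (7) if $J_i$ is empty. Otherwise put $d=y-y^i$, and take $t$ and $r$ from Lemma 1 with $\bar y=y^i$.

A constraint with $n_l<j\le n_i$ is violated somewhere in $P_l$. Therefore $s_j(y^i)\le1$ and $|a_j^Td|\le|t_j|$. As $\|d\|\le1$, we get $d^TB_id\le p+r^2\le(p+r)^2$.

For $j\in J_i$ we have $s_j(y^i)<0$. The Cauchy–Schwarz inequality and $u\le e^{u-1}$ then yield

$$s_j(y)\le-a_j^Td\le\sigma_j(p+r)\le8p\sigma_j\exp\Big(\frac r{8p}-\frac78\Big).$$

Since $1\le|J_i|\le p$, the exponents sum over $J_i$ to at most $\frac r8-\frac12$. By Lemma 1, $\Phi_i(y)\le V_i+\frac12-\frac r8$. Substituting both bounds in (8) proves (7).

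It remains to bound the $\sigma_j$. Since $B_i\succeq pI$, the sum $\tau_i=\sum_{j\in J_i}\sigma_j^2$ is at most $1$. The inequality $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$ gives

$$\det B_{i+1}/\det B_i\ge1+\tau_i\ge e^{\tau_i/2}.$$

Also $\det B_k/\det B_l\le(1+L)^m\le n^m$, and hence $\sum_i\tau_i\le2m\log n$. Now sum (7), and apply (6) and the arithmetic–geometric mean inequality:

$$\big(\rho e^{-\kappa}\big)^n\le\prod_{n_l<j\le n}8p\sigma_j\le\Big(\frac{128\,mp^2\log n}L\Big)^{L/2}. \qquad\blacksquare$$

With $l=0$, Lemma 4 already gives (3) up to a logarithmic factor, which is the precision reached by the calculation in [10]. The following rough bound serves to remove that factor. It uses the classical device of taking a simplex of large volume as a coordinate frame; see, for example, Lenstra [6].

**Lemma 5** *Let $n^*=(16m^33^me^\kappa)^8$. Then $n_k\le6mn^*/\delta$ throughout the run.*

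**Proof.** Let $\Delta_k$ be the largest volume of a simplex in $P_k$. By Assumptions 1 and 2,

$$(\delta/m)^m\le\delta^m/m!\le\Delta_k\le1.$$

Suppose that $n_k\ge2n_l$ and $n_k\ge n^*$, and put $R=\Delta_l/\Delta_k$. Choose coordinates in which the vertices of a largest simplex of $P_k$ are the origin and the unit coordinate vectors. This simplex contains a ball of radius $1/(2m)$. Replacing its $i$th unit vertex by a point $y\in P_l$ multiplies its volume by $|y_i|$, so $P_l\subseteq[-R,R]^m$.

After scaling, Lemma 4 applies with $\rho=1/(4m^2R)$ and $L\ge n_k/2$. Using $p\le m$ and $\log n_k\le\sqrt{n_k}$, we get $(\rho e^{-\kappa})^4\le256m^3/\sqrt{n_k}$. Thus

$$\Delta_k/\Delta_l=4m^2\rho\le16m^3e^\kappa n_k^{-1/8}\le3^{-m}. \tag{9}$$

Let $k_0$ be the first index with $n_{k_0}\ge n^*$; if there is none, we are done. As long as it exists, let $k_{h+1}$ be the first index with $n_{k_{h+1}}\ge2n_{k_h}$. An iteration adds at most $m$ constraints, so $n_{k_h}\le3^{h+1}n^*$.

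By (9), $(\delta/m)^m\le\Delta_{k_h}\le3^{-mh}$, that is, $3^h\le m/\delta$. The sequence therefore has a last term $k_H$, and every $n_k$ is less than $2n_{k_H}\le6mn^*/\delta$. ■

We can now prove the bound with a feasible output.

**Theorem 6** *Under Assumptions 1 and 2, for every $\varepsilon>0$, Algorithm 1 with Rule F stops at a point $y\in\mathcal F_\Omega$ with $b^Ty>v^*-\varepsilon$ after adding*

$$O\!\left((1+\varepsilon^2)\,\frac{m^2p^2}{\delta^2}\,e^{3\sqrt m/\varepsilon}\right)$$

*constraints. For $0<\varepsilon\le1$ this is the bound (3).*

**Proof.** By Lemma 5, an infinite run would eventually add no constraints. All later iterates would be feasible and would therefore have $g_k\ge\varepsilon$. But Step 2 would then drive $g_k$ to zero geometrically. So the algorithm stops, and its output is as claimed by Rule F and Lemma 2.

Let $n$ be the final number of constraints and $L=n-2m$ the number added. We may assume $n\ge100m^2/\delta^2$, since otherwise the bound holds. Lemma 4 with $l=0$ and $\rho=\delta/\sqrt m$ gives

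$$L\le128\,mp^2\,(m/\delta^2)^{n/L}\,e^{2\kappa n/L}\log n .$$

Here $n/L=1+2m/L$ is at most $1.1$, and also at most $1+\delta^2/m$. Since $u^{1/u}\le2$ for all $u>0$, we have $(m/\delta^2)^{n/L}\le2m/\delta^2$. Hence

$$L=O\!\left(\frac{m^2p^2}{\delta^2}\,e^{11E/4}\log n\right).$$

Finally, $1/\delta\le\sqrt n$, so Lemma 5 gives $\sqrt n\le6mn^*$. As $m=\varepsilon^2E^2$,

$$\log n=O(m+E)=O\big((1+\varepsilon^2)e^{E/4}\big).$$

Substituting this in the previous display completes the proof. ■

## 6 Conclusions

For the algorithm as stated in [10], the bound (3) follows from the update of the barrier parameter alone, and the number of constraints is polylogarithmic in $1/\varepsilon$. The gap test does not guarantee feasibility. When feasibility is added to the stopping test and $\mu$ is held fixed while the gap bound is below $\varepsilon$, one potential estimate, used twice, yields a feasible $\varepsilon$-optimal point within the bound (3) for $0<\varepsilon\le1$.
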